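\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}[1]{\Pr\left\{#1\right\}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\sE}{{\mathsf E}}
\newcommand{\dlo}{d_{\mathrm{lo}}}
\newcommand{\dhi}{d_{\mathrm{hi}}}
\newcommand{\dcl}{d_{\mathrm{cl}}}
\newcommand{\dea}{d_{\mathrm{ea}}}

\begin{document}

\title{Entanglement Can Close the Gap to the Information Spectrum Bound on Average Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
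\maketitle

\subsection*{\centering Abstract}
\textit{Elkayam and Feder \cite{EF} bounded the average distortion of joint source-channel coding by the information spectrum of the channel, and asked what happens without a strong converse. We study this for degraded composite channels: one of $K$ ordered discrete memoryless channels is drawn once, and only the receiver learns which. For a finite, memoryless, successively refinable source, the optimal average distortion lies between the spectrum bound and the distortion of time sharing. We prove that for any such source, and any prescribed state probabilities and capacities (up to $\epsilon$), a single classical channel comes within $\epsilon$ of both ends. No ordinary joint code improves on time sharing by more than $\epsilon$, while separate coding with shared entanglement comes within $\epsilon$ of the spectrum bound. On such channels entanglement multiplies the expected rate by any factor below $K$. It also saves any factor below $K$ in bandwidth, for every nontrivial finite memoryless source. The factor $K$ cannot be exceeded. The channels are built for the purpose and have very large alphabets. For an arbitrary degraded composite channel, we characterize the entanglement assisted rates by a superposition formula with quantum auxiliary systems of unrestricted finite dimension.}

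\section{Introduction}\label{sec:intro}

When a memoryless source is sent over a memoryless channel, the best distortion depends on the channel only through its capacity, and it is attained by separate source and channel codes \cite{Shannon}. Elkayam and Feder \cite{EF} studied this statement for the general channels of Verd\'u and Han \cite{VH}. Their separation theorem for average distortion assumes the strong converse. For other channels they gave a lower bound, the distortion-rate function averaged over the information spectrum, and left the problem open.

The basic channel without a strong converse is a composite channel, of which slow fading is the standard example \cite{LGE}. A state $j\in\{1,\dots,K\}$ is drawn with probability $p_j$ and stays fixed for the whole block. The channel in that state is memoryless with capacity $C_j$. Let $\Delta(\cdot)$ be the distortion-rate function of the source, and let $\rho$ be the number of channel uses per source symbol. In state $j$ the information density is asymptotically at most $C_j$, so the bound of \cite{EF} gives an average distortion of at least
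\begin{equation}\label{eq:lo}
\dlo(\rho)=\sum_j p_j\,\Delta(\rho C_j).
\end{equation}
We call this the \textbf{spectrum bound}. It is the distortion obtained by an encoder that is told the state.

An encoder that is not told the state can send layers \cite{Cover}, \cite{VS}. Suppose the states are degraded, with $C_1\le\dots\le C_K$, and the source is successively refinable \cite{EC}. Spend a fraction $\lambda_l$ of the block on a code for state $l$. The best choice of the probability vector $\lambda$ gives the \textbf{time sharing distortion}
\begin{equation}\label{eq:hi}
\dhi(\rho)=\min_{\lambda}\sum_j p_j\,\Delta\Big(\rho\sum_{l\le j}\lambda_lC_l\Big).
\end{equation}
The strong converse holds when all the $C_j$ are equal, and then \eqref{eq:lo} and \eqref{eq:hi} agree. In general there is a gap between them. It is usually read as the cost of the encoder's ignorance of the state.

Shared entanglement cannot tell the encoder anything about the state, and it does not increase the capacity of a classical channel \cite{BSST}. Even non-signaling codes obey the usual finite blocklength converse \cite{Matthews}. Entanglement is known to help zero-error communication \cite{CLMW}, \cite{LMMOR} and channels with several senders \cite{QS}, \cite{LALS}, \cite{Notzel}. The stronger non-signaling correlations have also been studied for broadcast channels \cite{FF} and for senders that observe a channel state \cite{YJ}. We know of no earlier first order gain from entanglement in average distortion or expected rate, with one receiver and one sender that has no state information.

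In this paper we show that entanglement can recover the entire gap between \eqref{eq:lo} and \eqref{eq:hi}. Fix a finite memoryless source that is successively refinable, and prescribe the $p_j$ and the $C_j$. We construct a classical degraded channel that has these parameters, whose unassisted optimum is $\dhi$, and whose assisted optimum is $\dlo$, all to within $\epsilon$ (Theorem \ref{thm:avg}). The unassisted converse covers every joint source-channel code, at every blocklength. As an example, send fair bits with $\rho=1$ over two equally likely states of capacities $1/2$ and $1$. The best bit error rate is then about $0.110$ without entanglement and about $0.055$ with it.

The same construction determines the largest possible gain. With $K$ states, entanglement can save any bandwidth factor below $K$, for every nontrivial finite memoryless source, refinable or not (Theorem \ref{thm:bw}). It can multiply the expected rate by any factor below $K$ (Theorem \ref{thm:rate}). Neither factor can exceed $K$. A factor of $K$ is also the most that telling the encoder the state can gain in expected rate, as was shown for slow fading in \cite{YLST}.

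Our channel emits a sequence of packets, and the state decides how many of them arrive. Each packet holds a part of the input, masked by a key. With entanglement the receiver can compute the keys, so the packets are noiseless bit pipes. Without it they behave like random hashes of the whole input, which are of no use until there are enough of them to determine that input.

The main step is the construction of the keys (Lemma \ref{lem:key}). It draws on three older ideas: building channels from nonlocal games \cite{CLMW}, \cite{QS}, \cite{LALS}, deriving a player's question by hashing her own data \cite{FS}, and the fact that a randomness extractor may fail against quantum side information \cite{GKKRW}. The new difficulty is that the receiver must be told his question, and this message adds to the capacity. We make one short question serve for an arbitrarily long key. In the converse we use a noisy copy of the source as an auxiliary variable, following \cite{RFZ} and \cite{KOP}.

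Finally, Theorem \ref{thm:formula} gives the assisted rates of every degraded composite channel. We do not give a formula for the unassisted average distortion of an arbitrary composite channel, and we claim no gain for Gaussian fading.

\section{Preliminaries}

\subsection{Notation}

Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and $X^n=(X_1,\dots,X_n)$. The self information of a random variable $Z$ is $\imath(Z)=-\log P_Z(Z)$. Relative entropy is written $D(\cdot\|\cdot)$, and $\oplus$ is bitwise addition modulo 2. Alphabets are finite and quantum systems have finite dimension. When a quantum system appears in a mutual information, the von Neumann entropy is meant. We use the chain rule, data processing, Uhlmann's theorem and the gentle measurement lemma as in \cite{Wilde}.

\subsection{Definitions}

\begin{definition}[Source]
A source is an i.i.d.\ sequence $S^k$ with a bounded single letter distortion measure. Its rate-distortion function is $R(d)$ and its distortion-rate function is $\Delta(R)$. Both are convex, continuous and nonincreasing. The source is \textbf{nontrivial} if $R(d_{\min})>0$, where $d_{\min}$ is the least attainable distortion. It is \textbf{successively refinable} if for all $0\le R_1\le\dots\le R_K$ there are source codes whose first $k(R_j+o(1))$ bits give distortion $\Delta(R_j)+o(1)$, for every $j$. A binary source with Hamming distortion is an example \cite{EC}.
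\end{definition}

\begin{definition}[Composite channel]
A composite channel consists of discrete memoryless channels $W_1,\dots,W_K$ on a common input alphabet $\cX$, and positive probabilities $p_1,\dots,p_K$. The state $j$ is drawn once and is revealed to the receiver only. The output in state $j$ is $Y_j^n$, and $C_j$ is the capacity of $W_j$. The channel is \textbf{degraded} if each $W_j$, $j<K$, equals $W_{j+1}$ followed by some channel.
\end{definition}

\begin{definition}[JSCC scheme]
A joint source-channel coding (JSCC) scheme sends $S^k$ in $n$ channel uses.
\begin{itemize}
\item In an \textbf{unassisted} scheme the terminals share an arbitrary random variable $\Xi$. The input $X^n$ is a function of $(S^k,\Xi)$, and the reconstruction is a function of $(j,Y_j^n,\Xi)$.
\item In an \textbf{assisted} scheme they share a quantum state. The encoder obtains $X^n$ by a measurement of its share that depends on $S^k$. The decoder obtains the reconstruction by a measurement of its share $\sE$ that depends on $(j,Y_j^n)$.
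\end{itemize}
The shared resource is independent of the source, the state and the channel noise. We write $d_j$ for the expected distortion per symbol in state $j$, so the average distortion is $\sum_jp_jd_j$. Its infimum over all $k$ and $n\le\rho k$ is $\dcl(\rho)$ for unassisted schemes and $\dea(\rho)$ for assisted schemes.
\end{definition}

\begin{definition}[Expected rate]
Consider a degraded composite channel and codes that send a string of fair bits. Take the vectors $0\le R_1\le\dots\le R_K$ for which the decoder in each state $j$ can recover the first $\lfloor nR_j\rfloor$ bits, with error probability tending to 0. These vectors and their limits are called \textbf{achievable}. The expected rate is the supremum of $\sum_jp_jR_j$ over achievable vectors. It is denoted $\bar R_{\mathrm{cl}}$ without assistance and $\bar R_{\mathrm{ea}}$ with it.
\end{definition}

\subsection{Information Spectrum Bounds}

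The first lemma collects standard facts. It shows what the state probabilities and capacities alone imply.

\begin{lemma}\label{lem:basic}
For every source and composite channel:
\begin{enumerate}
\item[(a)] Every assisted scheme satisfies $I(S^k;Y_j^n\sE)\le nC_j$. Hence $\dlo(\rho)\le\dea(\rho)\le\dcl(\rho)$.
\item[(b)] $\dcl(K\rho)\le\dlo(\rho)$.
\item[(c)] If the channel is degraded, then $\max_l C_l\sum_{j\ge l}p_j\le\bar R_{\mathrm{cl}}\le\bar R_{\mathrm{ea}}\le\sum_jp_jC_j$. If in addition the source is successively refinable, then $\dcl(\rho)\le\dhi(\rho)$.
\end{enumerate}
\end{lemma}

The second lemma says that a random fraction $\tau$ of the source reveals little more than a fraction $\tau$ of any function of the source. This remains true if the choice of the function depends mildly on which symbols were kept. It is a form of the link between hypercontractivity and strong data processing found by Ahlswede and G\'acs \cite{AG}.

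\begin{lemma}\label{lem:erase}
Let $0<\tau<\tau'<1$. Form $U^k$ by keeping each $S_i$ independently with probability $\tau$ and erasing it otherwise. There is a constant $c_*$, depending only on $\tau$, $\tau'$ and the source distribution, such that every finite random variable $F$ jointly distributed with $(S^k,U^k)$ satisfies
$$ I(F;U^k)\le\tau'H(F)+c_*H(F|S^k). $$
\end{lemma}

The two lemmas are proved in Appendices \ref{app:basic} and \ref{app:erase}.

\section{The Key Lemma}\label{sec:key}

We start from the magic square game \cite{Mermin}, \cite{Peres}, in the form given in \cite{CHTW}. The sender gets a uniformly chosen row or column of a $3\times3$ array, and the receiver gets a uniformly chosen cell on that line. The sender assigns bits to her three cells, with odd parity on the last column and even parity on the other five lines. The receiver outputs a bit, and they win if it equals the sender's bit in his cell. Without entanglement they win with probability at most $17/18$. With two maximally entangled qubit pairs they always win.

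Raz's theorem \cite{Raz} states that if a two player game has unassisted value below 1, then the value of winning all of $L$ independent copies, played at once, tends to 0 as $L\to\infty$. So for every $\omega>0$ there are finite sets $\cQ,\cA,\cO,\cB$, a distribution $\pi(q,a)$ on $\cQ\times\cA$ with positive marginals, and a function $\kappa:\cQ\times\cO\times\cA\to\cB$ with the following properties.
\begin{enumerate}
\item[(G1)] There is a shared state such that, whenever $\pi(q,a)>0$, the sender's measurement for $q$ gives some $o\in\cO$ and the receiver's measurement for $a$ gives $\kappa(q,o,a)$ with certainty.
\item[(G2)] Let $(q,a)\sim\pi$. If $o$ is generated from $q$, and $b$ from $a$, by independent randomized rules, then $\PR{b=\kappa(q,o,a)}\le\omega$.
\item[(G3)] The bipartite graph with edges $\{(q,a):\pi(q,a)>0\}$ is connected.
\end{enumerate}
For (G3), note that the graph of lines and cells is connected. A walk can be lengthened by stepping back and forth, so walks in the $L$ coordinates can be given a common length.

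\begin{lemma}[Key lemma]\label{lem:key}
For every $0<\eta<1$ there are positive integers $\gamma$ and $h\ge\log(1/\eta)$, and a set $\cA$ with $\log|\cA|\le\eta\gamma$, with the following property. For every finite set $\cZ$ there are a finite set of tables $\cT(\cZ)$, a finite random seed $\Theta$, a hint $a(z,\Theta)\in\cA$ and a key $g(z,o,\Theta)\in\{0,1\}^\gamma$, defined for $z\in\cZ$ and $o\in\cT(\cZ)$, such that:
\begin{enumerate}
\item[(a)] With entanglement, a sender who knows $z$ but not $\Theta$ can produce a table $o$ such that a receiver who knows $\Theta$ and $a(z,\Theta)$ obtains $g(z,o,\Theta)$ with certainty.
\item[(b)] Every random triple $(Z,O,M)$ in $\cZ\times\cT(\cZ)\times\{0,1\}^\gamma$ that is independent of $\Theta$ satisfies
$$ H\big(g(Z,O,\Theta)\oplus M\,\big|\,\Theta\big)\ge\gamma\big(\PR{\imath(Z)\ge h}-\eta\big). $$
\end{enumerate}
\end{lemma}

It will be essential that $\gamma$ and $h$ do not depend on $\cZ$.

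\begin{proof}
Take the game above with $\omega=\eta/24$, and an integer $\gamma\ge\max\{2,\log|\cA|\}/\eta$. The number $h$ is chosen in Step 3.

\emph{Construction.} Draw random functions $\alpha:\cZ\to\cA$ and $\sigma_1,\dots,\sigma_{2\gamma}:\cZ\to\cQ$, independently at the different points of $\cZ$. At the point $z$, draw $\alpha(z)$ from the marginal $\pi(a)$. Then draw $\sigma_1(z),\dots,\sigma_{2\gamma}(z)$ independently from $\pi(q|\alpha(z))$. Write $\Sigma=(\alpha,\sigma_1,\dots,\sigma_{2\gamma})$. Let $G:\cB^{2\gamma}\to\{0,1\}^\gamma$ be an independent, uniformly random function. The seed is $\Theta=(\Sigma,G)$.

A table $o$ has an entry $o(i,\sigma)\in\cO$ for each $i\in[2\gamma]$ and each function $\sigma:\cZ\to\cQ$. Put
$$ a(z,\Theta)=\alpha(z),\qquad B_i(z,o)=\kappa\big(\sigma_i(z),\,o(i,\sigma_i),\,\alpha(z)\big),\qquad g(z,o,\Theta)=G(B_1,\dots,B_{2\gamma}). $$

For (a), the terminals share one copy of the state in (G1) for each pair $(i,\sigma)$. The sender measures that copy with the question $\sigma(z)$ and records the outcome as $o(i,\sigma)$. The receiver measures the copies $(i,\sigma_i)$, all with the question $\alpha(z)$. He obtains $B_1,\dots,B_{2\gamma}$ and applies $G$.

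We turn to (b). There is nothing to prove if $\PR{\imath(Z)\ge h}\le\eta$. Otherwise condition on the event $\{\imath(Z)\ge h\}$. Since conditioning reduces entropy, it is enough to show that
\begin{equation}\label{eq:goal}
\max_zP_Z(z)\le 2^{-h}/\eta\quad\Longrightarrow\quad H(g\oplus M|\Theta)\ge(1-\eta)\gamma .
\end{equation}
Write $X=(Z,O)$, $A=\alpha(Z)$ and $B_i=B_i(X)$. Let $P_i$ be the conditional probability of the realized value of $B_i$, given $(\Sigma,A,B^{i-1})$. Steps 1 to 3 prove that for each fixed $i$,
\begin{equation}\label{eq:round}
\E P_i\le3\omega .
\end{equation}

\emph{Step 1: guessing from samples.} Call $(\alpha(z),B_1(x),\dots,B_{i-1}(x))$ the class of $x=(z,o)$. It depends on the seed only through $\alpha,\sigma_1,\dots,\sigma_{i-1}$. There are at most $N_0=|\cA||\cB|^{2\gamma}$ classes. Since $X$ is independent of $\Sigma$, we have $\E P_i=\PR{B_i(X')=B_i(X)}$, where $X'$ is drawn from the law of $X$ restricted to the class of $X$.

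Let $N_1=\lceil N_0/\omega\rceil$. Let $X_l=(Z_l,O_l)$, $l\in[N_1]$, be copies of $X$, independent of each other and of everything else. Define the guess $\hat B=B_i(X_l)$, where $X_l$ is the first sample in the class of $X$. If there is no such sample, let $\hat B$ be a fixed symbol. Given $X$, $\Sigma$ and the existence of such a sample, the first one has the law of $X'$. A class of probability $w$ contains $X$ but no sample with probability $w(1-w)^{N_1}\le1/N_1$. Summing over classes,
\begin{equation}\label{eq:step1}
\E P_i\le\PR{\hat B=B_i}+\omega .
\end{equation}

\emph{Step 2: the guess is a strategy for the game.} Put
$$ Q=\sigma_i(Z),\qquad F=\big(\sigma_i(Z_l),\,O_l(i,\sigma_i)\big)_{l\in[N_1]},\qquad \Gamma_0=\big(X,\;X_1,\dots,X_{N_1},\;(\alpha(z))_{z\ne Z}\big), $$
and $\Gamma=(\Gamma_0,F)$. Given $\Gamma_0$,
$$ \sigma_i\;\to\;Q\;\to\;A\;\to\;(\sigma_1,\dots,\sigma_{i-1}) $$
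is a Markov chain whose middle transition is $\pi(a|q)$. Also given $\Gamma_0$, the variable $F$ is a function of $\sigma_i$. Conditioning on $F$ therefore changes the law of $\sigma_i$ and leaves the transitions of the chain as they are.

Given $\Gamma$, the answer $O(i,\sigma_i)$ is a function of $\sigma_i$. The guess $\hat B$ is a function of $(A,\sigma_1,\dots,\sigma_{i-1})$: these variables determine which sample is used, and $F$ supplies that sample's question and answer. So the answer and the guess form a strategy as in (G2), except that $Q$ has its conditional law $\nu_\Gamma$ in place of the marginal $\pi_Q$. Hence
\begin{equation}\label{eq:step2}
\PR{\hat B=B_i}\le\omega+\E\|\nu_\Gamma-\pi_Q\|_{\mathrm{TV}} .
\end{equation}

\emph{Step 3: the question keeps its law.} For a distribution $\nu$ on $\cQ$, let $\nu(q,a)=\nu(q)\pi(a|q)$, with second marginal $\nu_A$. Define
$$ \Psi(\nu)=\sum_a\nu_A(a)\,D\big(\nu(\cdot|a)\,\|\,\pi(\cdot|a)\big)=D(\nu\|\pi_Q)-D(\nu_A\|\pi_A). $$
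This function is continuous and nonnegative. If $\Psi(\nu)=0$, then $\nu(q)/\pi_Q(q)=\nu_A(a)/\pi_A(a)$ on every edge, so $\nu=\pi_Q$ by (G3). By compactness there is a $\psi>0$, depending only on the game, such that $\Psi(\nu)\ge\psi$ whenever $\|\nu-\pi_Q\|_{\mathrm{TV}}\ge\omega/2$. Now
\begin{align*}
\E\Psi(\nu_\Gamma)&=I(Q;F\,|\,X,X_1,\dots,X_{N_1},\alpha)\\
&\overset{(a)}{=}\sum_zP_Z(z)\,I(\sigma_i(z);F\,|\,X_1,\dots,X_{N_1},\alpha)\\
&\overset{(b)}{\le}\frac{2^{-h}}{\eta}\,H(F)\le\frac{2^{-h}}{\eta}\,N_1\log(|\cQ||\cO|).
\end{align*}
Here $(a)$ holds because $X$ is independent of the samples and the seed. Step $(b)$ holds because the variables $\sigma_i(z)$, $z\in\cZ$, are independent given $\alpha$ and the samples, so their informations about $F$ sum to at most $H(F)$.

Choose $h\ge\log(1/\eta)$ so that the last bound is at most $\psi\omega/2$. This choice does not involve $\cZ$. By Markov's inequality, $\|\nu_\Gamma-\pi_Q\|_{\mathrm{TV}}\ge\omega/2$ with probability at most $\omega/2$, so its mean is at most $\omega$. Together with \eqref{eq:step1} and \eqref{eq:step2} this proves \eqref{eq:round}.

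\emph{Step 4: entropy of the masked key.} By \eqref{eq:round}, $\PR{P_i>1/2}\le6\omega$. So the probability that $P_i>1/2$ for more than $\gamma$ of the $2\gamma$ indices is at most $12\omega$. Outside this event the string $B=B^{2\gamma}$ satisfies $P(B|\Sigma,A)=\prod_iP_i\le2^{-\gamma}$.

Fix $(\Sigma,A)$ and a value $(b,m)$ of $(B,M)$. For $b'\ne b$ and any $m'$, the equality $G(b')\oplus m'=G(b)\oplus m$ has probability $2^{-\gamma}$ over $G$. So the probability of the output $G(b)\oplus m$ given $(\Sigma,A,G)$, averaged over $G$, is at most $P(b|\Sigma,A)+2^{-\gamma}$. Jensen's inequality now gives
$$ H(g\oplus M|\Theta)\ge H(G(B)\oplus M\,|\,\Sigma,A,G)\ge(1-12\omega)(\gamma-1)\ge(1-\eta)\gamma, $$
which is \eqref{eq:goal}.
\end{proof}

\section{Joint Source Channel Lemmas}\label{sec:lemmas}

Fix $\eta$, and take $\gamma$, $h$ and $\cA$ from Lemma \ref{lem:key}. Let $\gamma'=\gamma+\log|\cA|\le(1+\eta)\gamma$ and $m=\lceil1/\eta\rceil$. Let $r$ be any integer such that
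$$ N:=r\gamma\ge 2h/\eta . $$

\begin{definition}[Packet channel]
An input letter is built in stages. Stage 0 is $Z^{(0)}=(M_1,\dots,M_r)$, with $M_v\in\{0,1\}^\gamma$. For $b=1,\dots,m$,
$$ Z^{(b)}=\big(Z^{(b-1)},O_{b,1},\dots,O_{b,r}\big),\qquad O_{b,v}\in\cT(\cZ_{b-1}), $$
where $\cZ_b$ is the set of all possible values of $Z^{(b)}$. The input alphabet is $\cX=\cZ_m$. In each use the channel draws $b$ uniformly from $[m]$, and independent seeds $\Theta_1,\dots,\Theta_r$ for the set $\cZ_{b-1}$. It forms the packets
$$ \Pi_v=\Big(a(Z^{(b-1)},\Theta_v),\;\;g(Z^{(b-1)},O_{b,v},\Theta_v)\oplus M_v\Big),\qquad v\in[r]. $$
For $0\le u\le r$, the channel $W^{(u)}$ outputs $(b,\Theta^u,\Pi^u)$.
\end{definition}

These are ordinary discrete memoryless channels. They are degraded, because $W^{(u)}$ is obtained from $W^{(u+1)}$ by deleting the last packet and its seed.

\begin{remark}
With a single stage, an unassisted encoder could hold $Z^{(0)}$ fixed and write source symbols into the tables. In the chain, whatever is written into the tables of one stage randomizes the keys of all later stages.
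\end{remark}

\begin{lemma}[Assisted lemma]\label{lem:assisted}
There is an assisted encoder, not depending on $u$, for which one use of $W^{(u)}$ delivers $M_1,\dots,M_u$ without error. The capacity of $W^{(u)}$ lies between $u\gamma$ and $(1+\eta)u\gamma$.
\end{lemma}

\begin{proof}
For $b=1,\dots,m$ in turn, the encoder produces each table $O_{b,v}$ by Lemma \ref{lem:key}(a) with $z=Z^{(b-1)}$. It uses separate entanglement for each pair $(b,v)$. The decoder sees $b$, the seed and the hint of each packet, so it obtains the key and removes it. The lower bound on the capacity now follows from Lemma \ref{lem:basic}(a). The upper bound holds because $b$ and the seeds are independent of the input, and a packet takes at most $2^{\gamma'}$ values.
\end{proof}

We compare $W^{(u)}$ with a \textbf{hashing channel} $\tilde W^{(u)}$ on the same inputs. It draws $b$ uniformly from $[m]$ and a uniformly random function $f:\cZ_b\to\{0,1\}^{u\gamma}$, and outputs $(b,f,f(Z^{(b)}))$.

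\begin{lemma}[Comparison lemma]\label{lem:compare}
Let $(U,X^n)$ be classical random variables. Let $Y^n$ and $\tilde Y^n$ be the outputs of $n$ uses of $W^{(u)}$ and of $\tilde W^{(u)}$ on the input $X^n$. Then
$$ |I(U;Y^n)-I(U;\tilde Y^n)|\le12\eta Nn . $$
\end{lemma}

\begin{proof}
First consider one use, with an arbitrary random input $X$. Put
$$ \varphi_b(\ell)=\E\min\{\ell,\imath(Z^{(b)})\},\qquad\varphi=\frac1m\sum_{b=1}^m\varphi_b(u\gamma). $$
We show that $I(X;Y)$ and $I(X;\tilde Y)$ are both close to $\varphi$. The first is the entropy of $\Pi^u$ given $b$ and the seeds. The second is the entropy of $f(Z^{(b)})$ given $b$ and $f$.

If $V$ is a function of $Z$ with at most $2^\ell$ values, then $(P_V(v)+2^{-\ell})/2$ sums to at most 1 and $P_V(V)\ge P_Z(Z)$. Hence $H(V)\le1+\E\min\{\ell,\imath(Z)\}$. Applying this with $Z=Z^{(b)}$ gives
\begin{equation}\label{eq:cmp1}
I(X;\tilde Y)\le\varphi+1,\qquad I(X;Y)\le\varphi+1+\eta N .
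\end{equation}
For fixed $b$ and $z$, the probability of the hash value $f(z)$, averaged over $f$, is at most $\PR{Z^{(b)}=z}+2^{-u\gamma}$. By Jensen's inequality,
\begin{equation}\label{eq:cmp2}
I(X;\tilde Y)\ge\varphi-1 .
\end{equation}

It remains to bound $I(X;Y)$ from below. Fix $b$ and write $Z=Z^{(b-1)}$. For $v\le u$,
$$ P(Z|\Theta^{v-1},\Pi^{v-1})\le\frac{P_Z(Z)}{P(\Pi^{v-1}|\Theta^{v-1})} . $$
The denominator is below $2^{-(v-1)\gamma'-h}$ with probability at most $2^{-h}\le\eta$. The seed $\Theta_v$ is independent of $(X,\Theta^{v-1},\Pi^{v-1})$, so Lemma \ref{lem:key}(b) applies conditionally on $(\Theta^{v-1},\Pi^{v-1})$. It gives
$$ H(\Pi_v|\Theta^v,\Pi^{v-1})\ge\gamma\big(\PR{\imath(Z)\ge(v-1)\gamma'+2h}-2\eta\big). $$
Summing over $v\le u$,
$$ H(\Pi^u|\Theta^u)\ge\gamma\,\E\min\Big\{u,\frac{\imath(Z)-2h}{\gamma'}\Big\}-2\eta N\ge\varphi_{b-1}(u\gamma)-2h-3\eta N . $$
The average of $\varphi_{b-1}(u\gamma)$ over $b\in[m]$ is at least $\varphi-N/m$, since the two sums differ only in their end terms. As $N/m\le\eta N$ and $2h\le\eta N$,
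\begin{equation}\label{eq:cmp3}
I(X;Y)\ge\varphi-5\eta N .
\end{equation}
Since $\eta N\ge2$, the bounds \eqref{eq:cmp1}--\eqref{eq:cmp3} give $|I(X;Y)-I(X;\tilde Y)|\le6\eta N$ for every input distribution.

For $n$ uses, replace $W^{(u)}$ by $\tilde W^{(u)}$ one position at a time. At position $t$, let $V$ be the outputs at all the other positions. Then
$$ I(U;V,Y_t)=I(U;V)+I(X_t;Y_t|V)-I(X_t;Y_t|V,U). $$
The replacement leaves the first term unchanged, and changes each of the other two by at most $6\eta N$.
\end{proof}

Random hashes can carry a great deal of information about the source block. The next lemma limits what they reveal about a random subset of its symbols. The variable $\Lambda$ plays the role of the hash length at which a typical input letter becomes decodable.

\begin{lemma}[JSCC converse lemma]\label{lem:hash}
Let $U^k,\tau,\tau',c_*$ be as in Lemma \ref{lem:erase}, and let $Z_1,\dots,Z_n$ be functions of $S^k$. There is a nonnegative random variable $\Lambda$ such that the following holds for every integer $\ell\ge0$. If $f_1,\dots,f_n$ are independent, uniformly random functions into $\{0,1\}^\ell$, independent of $(S^k,U^k)$, and $V_t=f_t(Z_t)$, then
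$$ I(U^k;V^n|f^n)\le n\Big(\frac{\tau'}{1-\tau'}\,\E\big[\Lambda\,1\{\Lambda<\ell\}\big]+c_*+2\Big). $$
\end{lemma}

\begin{proof}
For $J\subseteq[n]$ write $Z_J=(Z_t)_{t\in J}$. For real $\ell\ge0$ define
$$ \Phi(\ell)=\inf_T\Big\{H(T,Z_T)+\ell\,\E(n-|T|)\Big\}, $$
where $T$ ranges over random subsets of $[n]$ jointly distributed with $S^k$. Given $f^n$, the string $V^n$ is determined by $(T,Z_T)$ and the hash values outside $T$. So
\begin{equation}\label{eq:hashup}
H(V^n|f^n)\le\Phi(\ell).
\end{equation}

Next we bound $H(V^n|f^n,U^k)$ from below. Fix values $u$ of $U^k$ and $z$ of $Z^n$, and write $P_J(z_J|u)=\PR{Z_J=z_J\mid U^k=u}$. The conditional probability of the hash string of $z$, averaged over $f^n$, equals
$$ \sum_{z'}P(z'|u)\,2^{-\ell\,|\{t:z'_t\ne z_t\}|}\le\sum_JP_J(z_J|u)\,2^{-\ell(n-|J|)}\le2^n\max_JP_J(z_J|u)\,2^{-\ell(n-|J|)} . $$
Let $T=T(U^k,Z^n)$ be a maximizing set, and let $F=(T,Z_T)$. Then
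\begin{align}
H(V^n|f^n,U^k)&\overset{(a)}{\ge}\E[-\log P_T(Z_T|U^k)]+\ell\,\E(n-|T|)-n\notag\\
&\overset{(b)}{\ge}H(F|U^k)+\ell\,\E(n-|T|)-2n\notag\\
&\overset{(c)}{\ge}(1-\tau')H(F)+\ell\,\E(n-|T|)-(c_*+2)n\notag\\
&\ge(1-\tau')\,\Phi\Big(\frac{\ell}{1-\tau'}\Big)-(c_*+2)n .\label{eq:hashlow}
\end{align}
Step $(a)$ is Jensen's inequality. Step $(b)$ holds because $2^{-n}P_J(z_J|u)$ is a probability distribution on the pairs $(J,z_J)$. Step $(c)$ is Lemma \ref{lem:erase}, with $H(F|S^k)=H(T|S^k)\le n$.

The function $\Phi$ is an infimum of affine functions with slopes in $[0,n]$, so it is concave, nondecreasing and $n$-Lipschitz. Taking $T=\emptyset$ shows that $\Phi(0)=0$, and taking $T=[n]$ shows that $\Phi$ is bounded. Its right derivative divided by $n$ is therefore the tail function of a nonnegative random variable $\Lambda_0$, and $\Phi(\ell)=n\,\E\min\{\ell,\Lambda_0\}$. Put $\Lambda=(1-\tau')\Lambda_0$. Subtracting \eqref{eq:hashlow} from \eqref{eq:hashup},
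$$ I(U^k;V^n|f^n)\le n\,\E\big[\min\{\ell,\Lambda_0\}-\min\{\ell,\Lambda\}\big]+(c_*+2)n . $$
The bracket is 0 when $\Lambda\ge\ell$. Otherwise it is at most $\Lambda_0-\Lambda=\tau'\Lambda/(1-\tau')$.
\end{proof}

\section{Source Channel Theorems}\label{sec:thms}

\subsection{The extremal channel}

\begin{theorem}[Extremal channel]\label{thm:main}
Fix a finite memoryless source, numbers $0<c_1\le\dots\le c_K$, and $\epsilon>0$. There are degraded discrete memoryless channels $W_1,\dots,W_K$ such that:
\begin{enumerate}
\item[(i)] $|C_j-c_j|\le\epsilon$ for every $j$.
\item[(ii)] With entanglement, a rate vector with $c_j-\epsilon\le R_j\le c_j$ for every $j$ is achievable.
\item[(iii)] For every unassisted scheme for this source, with any $k$ and $n$, there is a probability vector $\lambda$ such that
\begin{equation}\label{eq:main}
kR(d_j)\le\sum_{i=1}^kI(S_i;Y_j^n|\Xi)\le n\Big(\sum_{l\le j}\lambda_lc_l+\epsilon\Big),\qquad j=1,\dots,K .
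\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\delta=\min\{1,\epsilon/(3c_K)\}$. Choose $0<\tau<\tau'<1$ with $\tau'/(\tau(1-\tau'))\le1+\delta$, and take $c_*$ from Lemma \ref{lem:erase}. Build the packet channels with $\eta=\tau\delta/12$, and with $r\ge c_K/\epsilon$ so large that
$$ N=r\gamma\ge\max\Big\{\frac{2h}{\eta},\;\frac{c_*+2}{\tau\delta},\;c_K\Big\}. $$
Put $u_j=\lfloor rc_j/c_K\rfloor$, $\ell_j=u_j\gamma$ and $\beta=c_K/N$. Then $c_j-\epsilon\le\beta\ell_j\le c_j$. Let $W_j$ act as $W^{(u_j)}$ with probability $\beta$, and output an erasure symbol otherwise. These channels are degraded.

The erasures multiply the capacity by $\beta$. By Lemma \ref{lem:assisted}, $\beta\ell_j\le C_j\le(1+\eta)\beta\ell_j$, which gives (i).

With entanglement, each packet position $v$ becomes an erasure channel of capacity $\beta\gamma$, present in all states with $u_j\ge v$. Code separately for each position, and fill the positions with message bits in order. This achieves $R_j=\beta\ell_j$ and gives (ii).

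The first inequality in \eqref{eq:main} follows from the definition and convexity of $R(\cdot)$, and data processing. For the second, note that the erasure pattern has the same law in all states. Fix $\Xi$ and the pattern, and let $n'$ be the number of positions that are not erased. The inputs at these positions are functions of $S^k$.

Apply Lemma \ref{lem:compare} to pass to the hashing channel, and then apply Lemma \ref{lem:hash} for each value of the $n'$ stage indices $b$. Let $\Lambda$ be the mixture of the resulting variables over the stage indices. Its law does not depend on $j$. The $U_i$ are independent and $I(U_i;Y_j^n)=\tau I(S_i;Y_j^n)$, so
$$ \tau\sum_iI(S_i;Y_j^n)\le I(U^k;Y_j^n)\le n'\Big(\frac{\tau'}{1-\tau'}\,\E\big[\Lambda\,1\{\Lambda<\ell_j\}\big]+c_*+2+12\eta N\Big). $$
Let $\ell_0=0$ and $\lambda'_l=\PR{\ell_{l-1}\le\Lambda<\ell_l}$. The expectation above is at most $\sum_{l\le j}\lambda'_l\ell_l$, which is at most $N$. By the choice of parameters,
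$$ \sum_iI(S_i;Y_j^n)\le n'\Big(\sum_{l\le j}\lambda'_l\ell_l+3\delta N\Big). $$
Now average over $\Xi$ and the pattern. We have $\E n'=\beta n$, and the numbers $\lambda_l=\E[n'\lambda'_l]/(\beta n)$ sum to at most 1. Since $\beta\ell_l\le c_l$ and $3\delta\beta N\le\epsilon$, we obtain \eqref{eq:main}. Increasing $\lambda_K$ makes $\lambda$ a probability vector and preserves the inequalities.
\end{proof}

\subsection{Average distortion}

\begin{theorem}[Both ends of the range]\label{thm:avg}
Fix a finite memoryless source that is successively refinable, a bandwidth ratio $\rho>0$, state probabilities $p_1,\dots,p_K$, numbers $0<c_1\le\dots\le c_K$, and $\epsilon>0$. There is a degraded composite channel with these probabilities, and with $|C_j-c_j|\le\epsilon$, such that
$$ \dlo(\rho)\le\dea(\rho)\le\dlo(\rho)+\epsilon\qquad\text{and}\qquad\dhi(\rho)-\epsilon\le\dcl(\rho)\le\dhi(\rho). $$
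Both upper bounds are obtained by separate source and channel coding.
\end{theorem}

\begin{proof}
The first and last inequalities are in Lemma \ref{lem:basic}. Apply Theorem \ref{thm:main} with a small $\epsilon'\le\epsilon$. Sending a successive refinement code at the rates in (ii) gives $\dea(\rho)\le\sum_jp_j\Delta(\rho R_j)$. By (iii), every unassisted scheme with $n\le\rho k$ has $d_j\ge\Delta(\rho(\sum_{l\le j}\lambda_lc_l+\epsilon'))$ for some $\lambda$ and all $j$. Both $R_j$ and $C_j$ are within $\epsilon'$ of $c_j$, and $\Delta$ is uniformly continuous. So the two remaining inequalities hold when $\epsilon'$ is small enough.
\end{proof}

\begin{remark}
Take fair bits with Hamming distortion, $\rho=1$, $p_1=p_2=1/2$ and capacities $(1/2,1)$. Then $\dlo=\Delta(1/2)/2\approx0.055$. Time sharing gives the rates $\lambda_1/2$ and $1-\lambda_1/2$, whose mean is $1/2$. By convexity, $\dhi=\Delta(1/2)\approx0.110$.
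\end{remark}

\begin{theorem}[Largest saving in bandwidth]\label{thm:bw}
Every composite channel with $K$ states satisfies $\dcl(K\rho)\le\dea(\rho)$. Conversely, for every nontrivial finite memoryless source and every $0<K'<K$, there is a degraded composite channel with $K$ states for which
$$ \dcl(K')>\dea(1). $$
\end{theorem}

\begin{proof}
The first claim follows from Lemma \ref{lem:basic}(a) and (b). For the second, take $s>2$ so large that
$$ K'\Big(\frac{s}{s-1}+\frac Ks\Big)<K\Big(1-\frac2s\Big). $$
Apply Theorem \ref{thm:main} with $c_j=R(d_{\min})s^{j-K}$ and $\epsilon=c_1/s$. Its channels do not depend on the state probabilities, which we choose last.

The assisted rates satisfy $R_j-R_{j-1}\ge(1-2/s)c_j$, where $R_0=0$. Let layer $j$ carry its own description of the source at this rate, with no use of refinement. With $n=k$, the distortions approach $d_j^*=\Delta((1-2/s)c_j)$, and
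$$ \sum_jR(d_j^*)/c_j=K(1-2/s). $$
By \eqref{eq:main}, the distortions of any unassisted scheme with $n\le K'k$ satisfy
\begin{equation}\label{eq:convex}
\sum_j\frac{R(d_j)}{c_j}\le K'\Big(\frac{s}{s-1}+\frac Ks\Big).
\end{equation}
The vectors in $[d_{\min},\infty)^K$ that satisfy \eqref{eq:convex} form a closed convex set, and $d^*$ lies outside it. So some linear functional $\sum_jp_jd_j$ is smaller at $d^*$ than its infimum over the set. The set is closed under increasing any coordinate, so the $p_j$ are nonnegative, and we normalize them to sum to 1. Distortions of schemes are bounded, so a small perturbation makes all the $p_j$ positive and keeps the strict inequality. These are the required state probabilities.
\end{proof}

\subsection{Expected rate}

\begin{theorem}[Largest gain in expected rate]\label{thm:rate}
For all state probabilities $p_1,\dots,p_K$, numbers $0<c_1\le\dots\le c_K$ and $\epsilon>0$, there is a degraded composite channel with $|C_j-c_j|\le\epsilon$ such that
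$$ \bar R_{\mathrm{ea}}\ge\sum_jp_jc_j-\epsilon\qquad\text{and}\qquad\bar R_{\mathrm{cl}}\le\max_l\;c_l\sum_{j\ge l}p_j+\epsilon . $$
The supremum of $\bar R_{\mathrm{ea}}/\bar R_{\mathrm{cl}}$ over degraded composite channels with $K$ states and $C_K>0$ equals $K$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:main} to a source of fair bits. The first bound is (ii). If an unassisted decoder recovers the first $\lfloor nR_j\rfloor$ bits with vanishing error, then Fano's inequality gives $\sum_iI(S_i;Y_j^n|\Xi)\ge nR_j-o(n)$. Multiplying \eqref{eq:main} by $p_j$ and summing,
$$ \sum_jp_jR_j\le\sum_l\lambda_lc_l\sum_{j\ge l}p_j+\epsilon+o(1), $$
which gives the second bound.

With $c_j=s^j$ and $p_j$ proportional to $s^{-j}$, for $s>1$, the ratio of the two bounds tends to at least $K(s-1)/s$ as $\epsilon\to0$. Let $s\to\infty$. In the other direction, Lemma \ref{lem:basic}(c) gives $\bar R_{\mathrm{ea}}\le K\max_jp_jC_j\le K\bar R_{\mathrm{cl}}$.
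\end{proof}

\section{The General Degraded Case}\label{sec:general}

Without assistance, the achievable rates of a degraded composite channel are given by the superposition region of Bergmans and Gallager \cite{Bergmans}, \cite{Gallager}. We show that entanglement amounts exactly to allowing quantum auxiliary systems in that region. The coding method is the one used for assisted networks in \cite{AJW}; see also \cite{DHL}. It gives a tight result here because there is one physical receiver, who holds the entanglement of all the layers.

We need two known facts. Fix a state $\varrho_{AB}$ and a rate $L$. Take $A^n$ and $\lceil2^{nL}\rceil$ copies of $B^n$. Let $\varrho_l$ be the state in which $A^n$ and copy $l$ are in $\varrho_{AB}^{\otimes n}$, while every other copy is independently in $\varrho_B^{\otimes n}$.
\begin{itemize}
\item \emph{Convex splitting} \cite{ADJ}, \cite{AJW}. If $L>I(A;B)$, the average of $\varrho_l$ over $l$ is within trace distance $o(1)$ of the product of $\varrho_A^{\otimes n}$ and independent copies of $\varrho_B^{\otimes n}$.
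\item \emph{Position-based decoding} \cite{AJW}. If $L<I(A;B)$, there is a measurement that outputs $l$ on $\varrho_l$ with probability $1-o(1)$, uniformly in $l$.
\end{itemize}

\begin{theorem}[Assisted superposition]\label{thm:formula}
For a degraded composite channel, the set of rate vectors achievable with entanglement is the closure of the set of vectors satisfying
\begin{equation}\label{eq:formula}
0\le R_j-R_{j-1}\le I(U_j;Y_j|U^{j-1}),\qquad j=1,\dots,K,
\end{equation}
for some state $\varrho=\sum_xP(x)\,|x\rangle\langle x|\otimes\varrho^x_{U_1\dots U_K}$. Here $R_0=0$, the $U_j$ are quantum systems of any finite dimension, and $Y_j$ is the output of $W_j$ on the classical input $X$.
\end{theorem}

\begin{proof}
\emph{Converse.} Let $M_j$ be the message bits in layer $j$. Realize the outputs jointly as a memoryless chain $X\to Y_K\to\dots\to Y_1$. The receiver's share $\sE$ is independent of the messages. By Fano's inequality and data processing,
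\begin{align*}
n(R_j-R_{j-1})-o(n)&\le I(M_j;Y_j^n|\sE M^{j-1})=\sum_tI(M_j;Y_{j,t}|\sE M^{j-1}Y_j^{t-1})\\
&\le\sum_tI\big(M_jY_j^{t-1};Y_{j,t}\,\big|\,\sE M^{j-1}Y_1^{t-1}\cdots Y_{j-1}^{t-1}\big).
\end{align*}
For the last step, the weaker past outputs are generated from $Y_j^{t-1}$ by independent noise, so they may be added to the conditioning. The chain rule then gives the inequality. Let $T$ be uniform on $[n]$, and take
$$ X=X_T,\qquad U_1=(T,\sE,M_1,Y_1^{T-1}),\qquad U_j=(M_j,Y_j^{T-1})\quad(j\ge2). $$
The channel is memoryless, so the state has the required form. It satisfies \eqref{eq:formula} up to $o(1)$.

\emph{Achievability.} Go through $j=1,\dots,K$. If the right side of \eqref{eq:formula} is 0 for layer $j$, move $U_j$ into $U_{j+1}$ (or discard it if $j=K$) and omit that layer. No bound decreases, so we may assume that all of them are positive. For a small $\delta>0$, let $L_j=I(U_j;U^{j-1})+\delta$, and take layer rates $R_j-R_{j-1}\le I(U_j;Y_j|U^{j-1})-2\delta$.

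For each layer $j$, each value $m_j$ of its message, and each index $l_j\le\lceil2^{nL_j}\rceil$, the receiver holds a copy of $U_j^n$ in the state $\varrho_{U_j}^{\otimes n}$. The sender holds a purification of each copy.

Fix the messages. Define a target state as follows. The indices $l_1,\dots,l_K$ are uniform and independent. The input $X^n$ and the selected copies $(m_j,l_j)$ are jointly in $\varrho^{\otimes n}$, and all other copies are independent. Apply convex splitting to $l_K$, then to $l_{K-1}$, and so on, with $A=U^{j-1}$ and $B=U_j$. This shows that the receiver's marginal in the target state is within $o(1)$ of his actual state. By Uhlmann's theorem, the sender can produce $X^n$ and the indices by a local measurement, so that the joint state is within $o(1)$ of the target. She sends $X^n$.

In state $j$, the receiver finds $(m_i,l_i)$ for $i=1,\dots,j$ in turn. He uses position-based decoding with $B=U_i$ and $A=(Y_j,U^{i-1})$, where $U^{i-1}$ consists of the copies already found. By degradedness,
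$$ R_i-R_{i-1}+L_i<I(U_i;Y_iU^{i-1})\le I(U_i;Y_jU^{i-1}). $$
So each measurement succeeds with probability $1-o(1)$ on the target state. By the gentle measurement lemma each one disturbs the state by $o(1)$, and they all succeed in sequence.
\end{proof}

\begin{remark}
Theorem \ref{thm:rate} shows that quantum auxiliaries can enlarge the superposition region substantially. They do not always do so. If $W_j$ is an erasure channel with erasure probability $e_j$, the right side of \eqref{eq:formula} is $(1-e_j)I(U_j;X|U^{j-1})$. These mutual informations sum to at most $\log|\cX|$, so time sharing gives all the assisted rates.
\end{remark}

\section{Further Research}

Several questions remain open.
\begin{itemize}
\item Natural channels. Our input alphabets are iterated exponentials in the parameters. Does entanglement reduce the average distortion over a Gaussian slow fading channel with bandwidth mismatch, or over a composite channel with binary inputs?
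\item Amount of entanglement. How large can the gain be with a bounded number of entangled pairs per transmitted bit?
\item Dimension. Theorem \ref{thm:formula} puts no bound on the auxiliary systems, so it does not yet give an algorithm for $\bar R_{\mathrm{ea}}$.
\item Sources that are not successively refinable. Theorem \ref{thm:bw} covers them by using widely spaced capacities. Can entanglement approach the spectrum bound for them when the capacities are prescribed?
\end{itemize}

\appendices

\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}

\begin{proof}
(a) The encoder's measurement does not change the marginal state of $\sE$, so $I(S^k;\sE)=0$. Therefore
$$ I(S^k;Y_j^n\sE)=I(S^k;Y_j^n|\sE)\le I(S^k\sE;Y_j^n)\le I(X^n;Y_j^n)\le nC_j . $$
By data processing and the rate-distortion converse, $kR(d_j)\le nC_j$. This gives $\dlo\le\dea$. An unassisted scheme can fix the best value of $\Xi$, and it is then a special case of an assisted scheme. So $\dea\le\dcl$.

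(b) Split the channel uses into $K$ equal parts. Part $j$ carries its own separated scheme, designed for $W_j$. In state $j$ the receiver uses only part $j$.

(c) A code for $W_l$ can be decoded in every state $j\ge l$, since the receiver can degrade its output. Time sharing therefore achieves $R_j=\sum_{l\le j}\lambda_lC_l$. Putting all the weight on one $l$ gives the lower bound on $\bar R_{\mathrm{cl}}$. Sending a successive refinement code at these rates gives $\dcl\le\dhi$. The upper bound on $\bar R_{\mathrm{ea}}$ follows from (a) and Fano's inequality.
\end{proof}

\section{Proof of Lemma \ref{lem:erase}}\label{app:erase}

\begin{proof}
Remove the source letters of probability 0, so that the law $P_U$ of $U_1$ has full support. Write $\tau'=(1+\delta)\tau$. We claim that there is a constant $c_0$ such that all distributions $\mu,\nu$ on this alphabet satisfy
\begin{equation}\label{eq:perturb}
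D(\mu\|P_U)\le(1+\delta)D(\nu\|P_U)+c_0\|\mu-\nu\|_1^2 .
\end{equation}
Suppose not, and take violating pairs with $c_0\to\infty$. Since $D(\cdot\|P_U)$ is bounded, $\|\mu-\nu\|_1\to0$. Along a subsequence the two distributions have a common limit $\mu^*$. Continuity gives $D(\mu^*\|P_U)\ge(1+\delta)D(\mu^*\|P_U)$, so $\mu^*=P_U$. Near $P_U$ we have $D(\mu\|P_U)=(1+o(1))\,\chi(\mu-P_U)$ for a positive definite quadratic form $\chi$. The inequality $\chi(x+y)\le(1+\delta/2)\chi(x)+(1+2/\delta)\chi(y)$ then shows that \eqref{eq:perturb} holds far along the subsequence, a contradiction.

Now consider one source letter $(S,U)$ and a value $f$ of $F$. Let $\mu=P_{U|F=f}$, and let $\nu$ be the image of $P_{S|F=f}$ under the erasure channel. Then $D(\nu\|P_U)=\tau D(P_{S|F=f}\|P_S)$. By Pinsker's inequality and data processing,
$$ \|\mu-\nu\|_1^2\le2D(\mu\|\nu)\le2\sum_sP(s|f)\,D(P_{U|S=s,F=f}\|P_{U|S=s}). $$
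Averaging \eqref{eq:perturb} over $f$ gives, with $c_*=2c_0$,
$$ I(F;U)\le\tau'I(F;S)+c_*I(F;U|S). $$

For $k$ letters, apply this to $(S_i,U_i)$ with $F_i=(F,S^{i-1},U^{i-1})$. The pairs $(S_i,U_i)$ are independent, so
\begin{align*}
I(F;U^k)&\le\sum_iI(F_i;U_i),\\
\sum_iI(F_i;S_i)&\le\sum_iI(F_i;S_i,U_i)=I(F;S^k,U^k)\le H(F),\\
\sum_iI(F_i;U_i|S_i)&\le\sum_iI(F;U_i|S^k,U^{i-1})=I(F;U^k|S^k)\le H(F|S^k).
\end{align*}
Together these prove the lemma.
\end{proof}

\end{document}
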